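# Transfer bounds for linear feature learning that improve with the sample size per task

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Maurer's transfer bound for linear feature learning, choosing the feature map from $n$ tasks costs a term of order $1/\sqrt n$, whatever the number $m$ of examples per task. We show that for ridge regression, and for every other spectral algorithm covered by that bound, this term can be multiplied, up to logarithms, by the square root of the expected largest eigenvalue of the within-task sample covariance. For tasks with high-dimensional inputs the order becomes $1/\sqrt{nm}$. The new bound is dimension free, uniform over the feature maps, and valid for all Schatten classes. It is attained up to logarithms, and it is false for general kernel-stable algorithms.

## 1 Introduction

Imagine a laboratory which fits regression models for clients. Each client brings $m$ labelled examples, and the files of $n$ earlier clients are in the archive. The laboratory uses the archive to choose a linear map through which all future inputs will be passed. Should it think of the archive as $n$ observations or as $nm$ observations?

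The known dimension-free uniform bounds count $n$. There is a reason for this, pointed out in [16]: if every client submits $m$ copies of one example, then only $n$ examples have been seen. But this is the opposite of the situation for which feature learning is intended, where the inputs of each client spread over many dimensions. We give a bound which covers both cases.

Let the inputs lie in the unit ball of a Hilbert space $H$ and the outputs in $[0,1]$. A client is a distribution $\mu$ of input-output pairs, drawn from an environment $\rho$ in the sense of Baxter [4]. The laboratory picks $P$ from the set $\mathcal P_d$ of orthogonal projections of rank $d$ and runs ridge regression with parameter $\lambda>0$ on the projected inputs. Call this algorithm $\omega_{P/\lambda}$. Write $R(\omega_{P/\lambda})$ for its expected square loss on a test point of a new client, and $\hat R(\omega_{P/\lambda})$ for its average training loss on the archive.

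Maurer [14] bounds $R-\hat R$ uniformly in $P$ by a within-task term, a confidence term and the inter-task term
$$\frac1\lambda\sqrt{\frac{8\pi d}{n}}.\tag{1}$$
Let $\hat C_l$ be the uncentered sample covariance of the inputs of the $l$-th client. Let $\|A\|_{(d)}$ denote the sum of the $d$ largest eigenvalues of $A$, and $\|A\|_\infty$ the operator norm. Put
$$\hat\Sigma=\frac1n\sum_{l=1}^n\|\hat C_l\|_\infty\,\hat C_l,\qquad \kappa_d=\mathbb E\|\hat C_1\|_{(d)},\qquad s_d=\mathbb E\|\hat\Sigma\|_{(d)} .$$
Then $\kappa_d\le\min\{1,d\kappa_1\}$ and $s_d\le\kappa_1$.

**Theorem 1.** *For every environment and $\delta\in(0,1)$, with probability at least $1-\delta$, all $P\in\mathcal P_d$ satisfy*
$$R(\omega_{P/\lambda})\le\hat R(\omega_{P/\lambda})+\frac1m\,\mathbb E\left[\frac{9\|Px\|^2}{\lambda}+\frac{\|Px\|^4}{\lambda^2}\right]+60\Lambda\sqrt{\frac{d}{\lambda n}\min\Big\{\kappa_d,\frac{s_d}{\lambda}\Big\}}+\sqrt{\frac{\ln(1/\delta)}{2n}},$$
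*where $x$ is an input of a random client and $\Lambda=\ln^{3/2}(4nm)$.*

The contribution is the term containing $\Lambda$. We make three comments on it.

1. Apart from the constant and $\Lambda$, it is at most $\sqrt{\kappa_1}$ times (1). If $C_\mu$ is the input covariance of $\mu$, then (section 3.2)
$$\kappa_1\le 2\,\mathbb E_{\mu\sim\rho}\|C_\mu\|_\infty+\frac{8\ln(m+1)}m.\tag{2}$$
So the term decays like $1/\sqrt{nm}$ as long as $\mathbb E\|C_\mu\|_\infty\le1/m$. Nothing is assumed about how outputs depend on inputs, and the input distributions may differ between clients.

2. Suppose each client's inputs are uniform on the unit sphere of some $k$-dimensional subspace. Predictions of order one then require $\lambda$ of order $1/k$ or smaller. For $\lambda=1/k$ the within-task term is at most $12d^2/m$, and the inter-task terms have the following orders.

| Maurer [14] | Maurer, Pontil, Romera-Paredes [16] (see section 7.1) | Theorem 1, up to logarithms |
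|---|---|---|
| $k\sqrt{d/n}$ | $d\sqrt{k/n}$ | $d\sqrt{1/n+k/(nm)}$ |

3. Both entries of the minimum are attained up to logarithms (section 6.1).

Our principal result, Theorem 2, improves the general theorem of [14] in the same way. It is stated in section 2 and proved in section 4, after some preparation in section 3. Section 5 proves Theorem 1, section 6 gives lower bounds, and section 7 discusses earlier work. An appendix lists the notation.

## 2 Overview

We work in the setting of [14] and likewise leave measurability aside. Schatten norms are written $\|\cdot\|_p$, the operator $Q_x$ is $z\mapsto\langle z,x\rangle x$, and $c$ denotes absolute constants.

### 2.1 Tasks and samples

A task $\mu$ is a distribution of pairs $(x,y)$ with $\|x\|\le1$ and $y\in[0,1]$. Its covariance is $C_\mu=\mathbb E Q_x$. To a sample $(\mathbf x,\mathbf y)\in(H\times[0,1])^m$ we attach
$$X_{\mathbf x}:H\to\mathbb R^m,\quad X_{\mathbf x}h=m^{-1/2}(\langle h,x_i\rangle)_{i\le m},\qquad \bar{\mathbf y}=m^{-1/2}\mathbf y.$$
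Thus $X_{\mathbf x}^*X_{\mathbf x}$ is the sample covariance, $X_{\mathbf x}X_{\mathbf x}^*$ is the Gramian divided by $m$, and $\|\bar{\mathbf y}\|\le1$.

### 2.2 Algorithms

An algorithm $w$ maps samples to vectors in $H$. For a loss $\ell:\mathbb R\times[0,1]\to\mathbb R_+$ its training loss is
$$\hat\ell_w(\mathbf x,\mathbf y)=\frac1m\sum_{i=1}^m\ell(\langle w(\mathbf x,\mathbf y),x_i\rangle,y_i).$$

**Definition 1.** The algorithm $w$

(i) is *1-bounded* if $\|w(\mathbf x,\mathbf y)\|\le1$ and $\hat\ell_w(\mathbf x,\mathbf y)\le1$ for all samples;

(ii) has *kernel stability* $L$ if $\hat\ell_w(\mathbf x,\mathbf y)-\hat\ell_w(\mathbf x',\mathbf y)\le L\|X_{\mathbf x}X_{\mathbf x}^*-X_{\mathbf x'}X_{\mathbf x'}^*\|_2$ for all $\mathbf x,\mathbf x',\mathbf y$;

(iii) is *spectral* if $\hat\ell_w(\mathbf x,\mathbf y)=\langle\bar{\mathbf y},g(X_{\mathbf x}X_{\mathbf x}^*)\bar{\mathbf y}\rangle$ for some $g:[0,\infty)\to\mathbb R$. It is *regular* if, in addition, $g$ is continuously differentiable and $-g'$ is convex and decreases to zero.

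Parts (i) and (ii) are from [14]. Under square loss every filter method $w=X_{\mathbf x}^*h(X_{\mathbf x}X_{\mathbf x}^*)\bar{\mathbf y}$ is spectral, with $g(t)=(1-th(t))^2$. Ridge regression has $g(t)=(1+t)^{-2}$, and early-stopped gradient flow has $g(t)=e^{-2t}$. Both are regular.

If a spectral algorithm has kernel stability $L$, then $g$ is $L$-Lipschitz. To see this, take all $y_i=1$ and all $x_i=\sqrt t\,e$ for a unit vector $e$. Then $X_{\mathbf x}X_{\mathbf x}^*=tQ_{\bar{\mathbf y}}$ and $\hat\ell_w=g(t)$.

### 2.3 Feature maps and environments

For a bounded positive semidefinite operator $D$ let $w_D(\mathbf x,\mathbf y)=D^{1/2}w(D^{1/2}\mathbf x,\mathbf y)$. We fix a class $\mathcal D$ of such operators and put $\|\mathcal D\|_q=\sup_{D\in\mathcal D}\|D\|_q$.

An environment $\rho$ is a distribution of tasks, with total covariance $C=\mathbb E_{\mu\sim\rho}C_\mu$. The data are $n$ independent samples $(\mathbf x^l,\mathbf y^l)$, each obtained by drawing $\mu\sim\rho$ and then $m$ independent pairs from $\mu$. The transfer risk and its empirical counterpart are
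$$R(w_D)=\mathbb E_{\mu\sim\rho}\mathbb E_{(\mathbf x,\mathbf y)\sim\mu^m}\mathbb E_{(x,y)\sim\mu}\,\ell(\langle w_D(\mathbf x,\mathbf y),x\rangle,y),\qquad \hat R(w_D)=\frac1n\sum_{l}\hat\ell_{w_D}(\mathbf x^l,\mathbf y^l).$$
We abbreviate $X_l=X_{\mathbf x^l}$, $\hat C_l=X_l^*X_l$ and $\bar C=\frac1n\sum_l\hat C_l$. The *inter-task deviation* is
$$\Delta=\sup_{D\in\mathcal D}\big(\mathbb E\hat R(w_D)-\hat R(w_D)\big).$$

### 2.4 The main bound

**Theorem 2.** *Let $w$ be 1-bounded with kernel stability $L$, and let $\ell(\cdot,y)$ be $M(K)$-Lipschitz on $[-K,K]$ for all $y$ and $K$. For every environment and $\delta\in(0,1)$, with probability at least $1-\delta$, all $D\in\mathcal D$ and all conjugate exponents $p_0,q_0$ satisfy*
$$R(w_D)\le\hat R(w_D)+\sqrt{\frac{2\pi}m}\,M\big(\|D\|_\infty^{1/2}\big)\|D\|_{q_0}^{1/2}\|C\|_{p_0}^{1/2}+\mathbb E\Delta+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$
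*For all conjugate exponents $p,q\in[1,\infty]$ the term $\mathbb E\Delta$ is bounded as follows.*

*(i) With $c_p=1$ for $p\le2$ and $c_p=c\sqrt{\min\{p,\ln(4nm)\}}$ for $p>2$,*
$$\mathbb E\Delta\le c_p\sqrt{\frac{2\pi}n}\;L\,\|\mathcal D\|_q\;\mathbb E\|\bar C^{1/2}\|_p .$$

*(ii) If $w$ is spectral, then*
$$\mathbb E\Delta\le\frac{25\Lambda}{\sqrt n}\;L'\,\|\mathcal D\|_q\;\mathbb E\|\hat\Sigma^{1/2}\|_p,$$
*where $L'=L$ if $w$ is regular and $L'=c\ln(2m)L$ otherwise.*

Theorem 2 of [14] is the first inequality with $\sqrt{2\pi/n}\,L\|\mathcal D\|_2$ in place of $\mathbb E\Delta$. Since $\operatorname{tr}\bar C\le1$, it follows from (i) with $p=q=2$, including the constant.

The substance is in (ii), where each $\hat C_l$ is weighted by its own largest eigenvalue. For $q=2$ and $q=1$ it gives
$$\mathbb E\Delta\le25\Lambda L'\|\mathcal D\|_2\sqrt{\frac{\kappa_1}{n}}\qquad\text{and}\qquad\mathbb E\Delta\le25\Lambda L'\|\mathcal D\|_1\sqrt{\frac{\mathbb E\|\hat C_1\|_\infty^2}{n}} .$$
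If the inputs within a sample are nearly orthogonal, so that $\|\hat C_l\|_\infty$ is of order $1/m$, these bounds have the orders $1/\sqrt{nm}$ and $1/(m\sqrt n)$, up to logarithms.

### 2.5 Proof strategy

We keep the decomposition of [14],
$$R(w_D)-\hat R(w_D)\le\big(R(w_D)-\mathbb E\hat R(w_D)\big)+\Delta .\tag{3}$$
There, $\Delta$ is controlled by a Gaussian comparison which assigns an independent variable to each entry of each Gramian. This leads to (i). It uses only kernel stability, so by section 6.2 it cannot lead to (ii).

For (ii) we encode $D$ as a unit vector $\psi$. For each task and each $N$ we construct a matrix, not depending on $D$, for which $\psi^{\otimes N}$ is an approximate eigenvector. The approximate eigenvalue is the training loss of $w_D$, and the error is of order $N^{-1/2}$. Matrix concentration on the $N$-th tensor power costs a factor $N^{1/2}$. The two factors cancel, and we sum over $N=1,2,4,\dots$

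## 3 Notation and auxiliary results

### 3.1 Functions of matrices

For $\phi:\mathbb R\to\mathbb R$ let $[\phi]_r$ be the least constant such that
$$\|\phi(A)W-W\phi(B)\|_\infty\le[\phi]_r\,\|AW-WB\|_\infty\tag{4}$$
for all symmetric matrices $A$ of any size, all symmetric $r\times r$ matrices $B$, and all $W$ of matching shape.

We use the following theorem of Caspers, Montgomery-Smith, Potapov and Sukochev [7]: for Lipschitz $\phi$, a self-adjoint matrix $A$, any matrix $V$ and $1<p<\infty$,
$$\|\phi(A)V-V\phi(A)\|_p\le\frac{c\,p^2}{p-1}\operatorname{Lip}(\phi)\,\|AV-VA\|_p.\tag{5}$$
The arguments in the next lemma are standard (see [2]).

**Lemma 1.** *(i) $[\phi]_r\le c\ln(2r)\operatorname{Lip}(\phi)$.*

*(ii) The function $g$ of a regular algorithm has an extension $\phi$ to $\mathbb R$ with $[\phi]_r\le|g'(0)|$.*

*(iii) For $\phi(t)=(1+t^2)^{-2}$ we have $[\phi]_r\le2$.*

*Proof.* (i) Apply (5) to $A\oplus B$ and $V=\begin{pmatrix}0&W\\0&0\end{pmatrix}$ with $p=2+\ln r$. The matrix $AW-WB$ has rank at most $r$, so its $p$-norm is at most $e$ times its operator norm.

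(ii) Extend $g$ by setting $\phi'(t)=g'(|t|)$. By Pólya's criterion, $-\phi'(t)=\int e^{iut}d\nu(u)$ for a positive measure $\nu$ of mass $|g'(0)|$. Hence $\phi(t)=\phi(0)-\int\frac{e^{iut}-1}{iu}d\nu(u)$, where the integrand is $t$ at $u=0$. The claim follows from
$$e^{iuA}W-We^{iuB}=i\int_0^u e^{isA}(AW-WB)e^{i(u-s)B}\,ds .$$

(iii) The resolvents in the identity
$$(I\pm iA)^{-1}W-W(I\pm iB)^{-1}=\mp i\,(I\pm iA)^{-1}(AW-WB)(I\pm iB)^{-1}$$
are contractions. So $\phi_0(t)=(1+t^2)^{-1}=\frac12\sum_\pm(1\pm it)^{-1}$ has $[\phi_0]_r\le1$. Put $E=\phi_0(A)W-W\phi_0(B)$. Then $\phi(A)W-W\phi(B)=\phi_0(A)E+E\phi_0(B)$, and $|\phi_0|\le1$. ∎

Under the hypotheses of Theorem 2 (ii), $g$ therefore has an extension $\phi$ with $[\phi]_m\le L'$.

### 3.2 Rademacher and Gaussian averages

Let $\sigma_l$ be independent uniform signs. For a class $\mathcal F$ of bounded functions and iid variables $\xi_1,\dots,\xi_n$ put
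$$\Phi=\sup_{f\in\mathcal F}\Big(\mathbb Ef(\xi_1)-\frac1n\sum_lf(\xi_l)\Big),\qquad\mathcal R=\frac2n\,\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_l\sigma_lf(\xi_l).$$

**Theorem 3** (see [3, 14]). *$\mathbb E\Phi\le\mathbb E\mathcal R$. If the functions take values in $[0,1]$, then $\Phi\le\mathbb E\Phi+\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$.*

From section 4 on, $\mathcal R$ refers to the class $\{\hat\ell_{w_D}:D\in\mathcal D\}$, for which $\Phi=\Delta$.

We need two known matrix inequalities. The noncommutative Khintchine inequality of Lust-Piquard and Pisier (see [17], section 9.8) states that for a centered Gaussian matrix $Z$ and $2\le p<\infty$,
$$\mathbb E\|Z\|_p\le c\sqrt p\,\max\big\{\|(\mathbb EZ^*Z)^{1/2}\|_p,\ \|(\mathbb EZZ^*)^{1/2}\|_p\big\}.\tag{6}$$
Tropp ([20], Lemma 3.4) shows that for independent bounded symmetric random matrices $Y_l$,
$$\mathbb E\operatorname{tr}\exp\sum_lY_l\le\operatorname{tr}\exp\sum_l\ln\mathbb Ee^{Y_l}.\tag{7}$$
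In the following consequence of (7), the variance is evaluated only on the vectors of interest.

**Lemma 2.** *Let $A_1,\dots,A_n$ be symmetric operators on a Euclidean space of dimension at most $k$, and let $\Xi$ be a set of unit vectors. Then*
$$\mathbb E\sup_{\eta\in\Xi}\sum_l\sigma_l\langle\eta,A_l\eta\rangle\le\Big(2\ln k\;\sup_{\eta\in\Xi}\sum_l\|A_l\eta\|^2\Big)^{1/2}.$$

*Proof.* For $\theta>0$ let $Y_l=\theta\sigma_lA_l-\theta^2A_l^2/2$. Then $\mathbb Ee^{Y_l}=\cosh(\theta A_l)e^{-\theta^2A_l^2/2}\preceq I$. By (7) and Jensen's inequality, $\mathbb E\lambda_{\max}(\sum_lY_l)\le\ln k$. Every unit vector $\eta$ satisfies
$$\sum_l\sigma_l\langle\eta,A_l\eta\rangle\le\frac1\theta\lambda_{\max}\Big(\sum_lY_l\Big)+\frac\theta2\sum_l\|A_l\eta\|^2 .$$
Take the supremum and the expectation, and optimize $\theta$. ∎

*Proof of (2).* This is Rudelson's argument [18]. Fix $\mu$ and let $\hat C$ be the covariance of an $m$-sample. Theorem 3, applied to the functions $x\mapsto-\langle h,x\rangle^2$, gives
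$$\mathbb E\|\hat C\|_\infty\le\|C_\mu\|_\infty+\frac2m\mathbb E\sup_{\|h\|=1}\sum_i\sigma_i\langle h,Q_{x_i}h\rangle.$$
Given the sample, $h$ can be replaced by a unit vector in $\operatorname{span}(x_i)\oplus\mathbb R$, and $\sum_i\|Q_{x_i}h\|^2\le m\|\hat C\|_\infty$. Apply Lemma 2, average over $\mu$ and use Jensen's inequality to obtain
$$\kappa_1\le\mathbb E\|C_\mu\|_\infty+\sqrt{8\kappa_1\ln(m+1)/m}.$$
The square root is at most $\kappa_1/2+4\ln(m+1)/m$. ∎

## 4 Proof of Theorem 2

Theorem 6 of [14] states that under our hypotheses
$$R(w_D)-\mathbb E\hat R(w_D)\le\sqrt{2\pi/m}\;M\big(\|D\|_\infty^{1/2}\big)\|D\|_{q_0}^{1/2}\|C\|_{p_0}^{1/2}.$$
With (3) and Theorem 3 this gives the first inequality of Theorem 2. Since $\mathbb E\Delta\le\mathbb E\mathcal R$, it remains to bound $\mathcal R$ for fixed data.

Let $H_0$ be the span of all observed inputs, so that $\dim H_0\le nm$. We regard the $X_l$ as maps on $H_0$. If $D_0$ is the compression of $D$ to $H_0$, then $X_lDX_l^*=X_lD_0X_l^*$ and $\|D_0\|_q\le\|D\|_q$.

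### 4.1 Kernel-stable algorithms

Let $\Gamma_l$ be independent $m\times m$ matrices of independent standard normal variables, and put $Z=\sum_lX_l^*\Gamma_lX_l$. The Gaussian comparison in [14] (inequalities (4) and (6) there), followed by Hölder's inequality, gives
$$\mathcal R\le\frac{\sqrt{2\pi}L}{n}\,\mathbb E\sup_{D\in\mathcal D}\operatorname{tr}(D_0Z)\le\frac{\sqrt{2\pi}L}{n}\|\mathcal D\|_q\,\mathbb E\|Z\|_p .$$
Moreover $\mathbb EZ^*Z=\mathbb EZZ^*=\sum_l\operatorname{tr}(\hat C_l)\hat C_l\preceq n\bar C$.

It now suffices to show $\mathbb E\|Z\|_p\le c_p\sqrt n\|\bar C^{1/2}\|_p$. For $p\le2$ this follows from Jensen's inequality, because $A\mapsto\operatorname{tr}A^{p/2}$ is concave on positive semidefinite matrices. For $2<p\le p_1:=2\ln(4nm)$ it follows from (6). For $p>p_1$ use $\|Z\|_p\le\|Z\|_{p_1}$ and $\|\bar C^{1/2}\|_{p_1}\le(nm)^{1/p_1}\|\bar C^{1/2}\|_p\le\sqrt e\,\|\bar C^{1/2}\|_p$. This proves (i).

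### 4.2 A contraction inequality for matrix functions

Let $\mathcal K$ be a Euclidean space. For a unit vector $\psi\in\mathcal K$ define the isometry $W_\psi:\mathbb R^r\to\mathbb R^r\otimes\mathcal K$ by $W_\psi z=z\otimes\psi$.

**Theorem 4.** *Suppose $\dim\mathcal K\le k$, where $k\ge3$, and let $\Psi\subset\mathcal K$ be a set of unit vectors. For $l\le n$ let $S_l$ be a symmetric operator on $\mathbb R^r\otimes\mathcal K$, and let $y_l\in\mathbb R^r$ with $\|y_l\|\le1$. Put*
$$B_l(\psi)=W_\psi^*S_lW_\psi,\qquad v^2=\sup_{\psi\in\Psi}\frac1n\sum_l\|S_lW_\psi\|_\infty^2 .$$
*Then every Lipschitz function $\phi:\mathbb R\to\mathbb R$ satisfies*
$$\frac2n\,\mathbb E\sup_{\psi\in\Psi}\sum_l\sigma_l\big\langle y_l,\phi(B_l(\psi))y_l\big\rangle\le10\,[\phi]_r\,v\,\ln(4n)\sqrt{\frac{\ln k}{n}}.$$

*Proof.* Write $f_l(\psi)=\langle y_l,\phi(B_l(\psi))y_l\rangle$ and $v_l(\psi)=\|S_lW_\psi\|_\infty$. By scaling $\phi$ we may assume $[\phi]_r=1$, the case of constant $\phi$ being trivial.

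*Step 1: tensor powers.* For $N\ge1$ let $S_l^{(j)}$ be the operator on $\mathbb R^r\otimes\mathcal K^{\otimes N}$ which acts as $S_l$ on $\mathbb R^r$ and the $j$-th copy of $\mathcal K$, and as the identity on the other copies. Put
$$J_{l,N}=\frac1N\sum_{j=1}^NS_l^{(j)},\qquad W_Nz=z\otimes\psi^{\otimes N}.$$
The vector
$$S_lW_\psi z-W_\psi B_l(\psi)z=(I-W_\psi W_\psi^*)S_lW_\psi z$$
lies in $\mathbb R^r\otimes\psi^\perp$ and has norm at most $v_l(\psi)\|z\|$. Therefore $S_l^{(j)}W_Nz-W_NB_l(\psi)z$ obeys the same norm bound and lies in
$$\mathbb R^r\otimes\psi^{\otimes(j-1)}\otimes\psi^\perp\otimes\psi^{\otimes(N-j)}.$$
These $N$ subspaces are mutually orthogonal. Averaging over $j$ gives
$$\|J_{l,N}W_N-W_NB_l(\psi)\|_\infty\le v_l(\psi)/\sqrt N.\tag{8}$$

*Step 2: approximate eigenvectors.* Let $V_l:\mathcal K^{\otimes N}\to\mathbb R^r\otimes\mathcal K^{\otimes N}$ be the contraction $\eta\mapsto y_l\otimes\eta$. Define
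$$A_{l,N}=V_l^*\,\phi(J_{l,N})\,V_l .$$
This symmetric operator on $\mathcal K^{\otimes N}$ does not depend on $\psi$. We have $V_l\psi^{\otimes N}=W_Ny_l$ and $V_l^*W_Nz=\langle y_l,z\rangle\psi^{\otimes N}$. Hence
$$A_{l,N}\psi^{\otimes N}-f_l(\psi)\psi^{\otimes N}=V_l^*\big(\phi(J_{l,N})W_N-W_N\phi(B_l(\psi))\big)y_l .$$
By (4) and (8),
$$\|A_{l,N}\psi^{\otimes N}-f_l(\psi)\psi^{\otimes N}\|\le v_l(\psi)/\sqrt N.\tag{9}$$
The same computation with $N=1$ and the zero matrix in place of $B_l(\psi)$ gives
$$\big\|A_{l,1}\psi-\phi(0)\|y_l\|^2\psi\big\|\le v_l(\psi).\tag{10}$$

*Step 3: summing over scales.* Define operators on $\mathcal K^{\otimes2^j}$ by
$$E_{l,0}=A_{l,1}-\phi(0)\|y_l\|^2I,\qquad E_{l,j}=A_{l,2^j}-A_{l,2^{j-1}}\otimes I\quad(j\ge1).$$
Put $\psi_j=\psi^{\otimes2^j}$. For $j\ge1$, two applications of (9) give
$$\|E_{l,j}\psi_j\|\le(1+\sqrt2)\,2^{-j/2}\,v_l(\psi).$$
The logarithm of the dimension of $\mathcal K^{\otimes2^j}$ is at most $2^j\ln k$. So Lemma 2 yields
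$$\mathbb E\sup_{\psi\in\Psi}\sum_l\sigma_l\langle\psi_j,E_{l,j}\psi_j\rangle\le(2+\sqrt2)\,v\sqrt{n\ln k}.$$
For $j=0$, (10) gives the same bound with the constant $\sqrt2$.

Let $j^*=\lceil\log_2n\rceil$. By telescoping and (9),
$$f_l(\psi)=\phi(0)\|y_l\|^2+\sum_{j=0}^{j^*}\langle\psi_j,E_{l,j}\psi_j\rangle+e_l(\psi),\qquad|e_l(\psi)|\le\frac{v_l(\psi)}{\sqrt n}.$$
The first term does not depend on $\psi$ and contributes zero in expectation. Also $\sum_l|e_l(\psi)|\le v\sqrt n$ by the Cauchy-Schwarz inequality. Since $\ln k\ge1$,
$$\mathbb E\sup_{\psi\in\Psi}\sum_l\sigma_lf_l(\psi)\le(2+\sqrt2)(j^*+1)\,v\sqrt{n\ln k}.$$
Finally $(2+\sqrt2)(j^*+1)\le(2+\sqrt2)\log_2(4n)\le5\ln(4n)$. ∎

### 4.3 Spectral algorithms

We now write $X_lDX_l^*$ in the form $B_l(\psi)$.

**Lemma 3.** *Let $w$ be as in Theorem 2 (ii). Let $v\ge0$, and let $\mathcal A\subset(0,\infty)$ have at most $nm$ elements. Suppose that for every $D\in\mathcal D$ there are $u_1,\dots,u_{nm}\in H_0$ and $a_1,\dots,a_{nm}\in\mathcal A$ with*
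$$D_0=\sum_iQ_{u_i},\qquad\sum_i\frac{\|u_i\|^2}{a_i}\le1,\qquad\sum_ia_i\|\hat\Sigma^{1/2}u_i\|^2\le v^2 .$$
*Then $\mathcal R\le10\sqrt3\,\Lambda L'v/\sqrt n$.*

*Proof.* Define $F_l$ on $\mathbb R^m\otimes H_0$ by
$$F_l(z\otimes h)=X_lh\otimes X_l^*z.$$
It is symmetric, because $\langle z'\otimes h',F_l(z\otimes h)\rangle=\langle z',X_lh\rangle\langle X_lh',z\rangle$.

Let $\mathcal K$ be the direct sum of $\mathbb R$ and one copy of $H_0$ for each pair $(i,a)$ with $i\le nm$ and $a\in\mathcal A$. Then $\dim\mathcal K\le(4nm)^3$. Let $S_l$ be block diagonal on $\mathbb R^m\otimes\mathcal K$, equal to $aF_l$ on the block $(i,a)$ and to zero on the remaining block.

For $D\in\mathcal D$ let $\psi\in\mathcal K$ have the component $u_i/\sqrt{a_i}$ at $(i,a_i)$ and zero at all other pairs. Choose its scalar component to make $\|\psi\|=1$. Then
$$\langle z',W_\psi^*S_lW_\psi z\rangle=\sum_i\langle z',X_lu_i\rangle\langle X_lu_i,z\rangle=\langle z',X_lDX_l^*z\rangle$$
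and
$$\|S_lW_\psi z\|^2=\|X_l^*z\|^2\sum_ia_i\|X_lu_i\|^2\le\|z\|^2\,\|\hat C_l\|_\infty\sum_ia_i\langle u_i,\hat C_lu_i\rangle.$$
Averaging over $l$ gives $\frac1n\sum_l\|S_lW_\psi\|_\infty^2\le v^2$.

Since $\hat\ell_{w_D}(\mathbf x^l,\mathbf y^l)=\langle\bar{\mathbf y}^l,g(X_lDX_l^*)\bar{\mathbf y}^l\rangle$, the claim follows from Theorem 4 with $k=(4nm)^3$ and the extension of $g$ from section 3.1. ∎

*Proof of Theorem 2 (ii).* Put $\Theta=\|\mathcal D\|_q\|\hat\Sigma^{1/2}\|_p$. If the inputs all vanish or $\mathcal D=\{0\}$, then $\mathcal R=0$. So we may assume $0<\Theta<\infty$.

Given $D$, let $(h_i)$ be an orthonormal eigenbasis of $D_0^{1/2}\hat\Sigma D_0^{1/2}$ in $H_0$. Put $u_i=D_0^{1/2}h_i$, and pad the list with zeros to length $nm$. Then $D_0=\sum_iQ_{u_i}$.

The numbers $\|u_i\|^2$ are the diagonal entries of $D_0$ in this basis, so their $\ell_q$-norm is at most $\|D\|_q$. The numbers $\|\hat\Sigma^{1/2}u_i\|$ are the singular values of $\hat\Sigma^{1/2}D_0^{1/2}$. Define $s$ by $1/s=1-1/(2q)=1/p+1/(2q)$. Hölder's inequality, first for sequences and then for operators, gives
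$$\sum_i\|u_i\|\,\|\hat\Sigma^{1/2}u_i\|\le\|D\|_q^{1/2}\,\|\hat\Sigma^{1/2}D_0^{1/2}\|_s\le\|D\|_q^{1/2}\,\|\hat\Sigma^{1/2}\|_p\,\|D_0^{1/2}\|_{2q}\le\Theta.\tag{11}$$

Let $\epsilon=\|\hat\Sigma^{1/2}\|_\infty/(nm)$. Let $t_i$ be the least member of $\{\epsilon,2\epsilon,\dots,nm\,\epsilon\}$ with $\|\hat\Sigma^{1/2}u_i\|\le t_i\|u_i\|$, and put $a_i=2\Theta/t_i$. The $a_i$ lie in a set of $nm$ numbers which does not depend on $D$.

We have $t_i\|u_i\|\le\|\hat\Sigma^{1/2}u_i\|+\epsilon\|u_i\|$ and $\epsilon\operatorname{tr}D_0\le\|\hat\Sigma^{1/2}\|_\infty\|D\|_\infty\le\Theta$. By (11),
$$\sum_i\frac{\|u_i\|^2}{a_i}\le\frac{\Theta+\epsilon\operatorname{tr}D_0}{2\Theta}\le1,\qquad\sum_ia_i\|\hat\Sigma^{1/2}u_i\|^2\le2\Theta\sum_i\|u_i\|\,\|\hat\Sigma^{1/2}u_i\|\le2\Theta^2.$$
Lemma 3 gives $\mathcal R\le10\sqrt6\,\Lambda L'\Theta/\sqrt n$. Note that $10\sqrt6<25$, and take the expectation over the data. ∎

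## 5 Regularized least squares regression

Let $\ell$ be the square loss and
$$\omega(\mathbf x,\mathbf y)=\arg\min_{w\in H}\big(\|X_{\mathbf x}w-\bar{\mathbf y}\|^2+\|w\|^2\big)=X_{\mathbf x}^*(I+X_{\mathbf x}X_{\mathbf x}^*)^{-1}\bar{\mathbf y}.$$
This algorithm is 1-bounded with kernel stability 2 ([14], Proposition 1). It is regular, so $L'=2$. Also $\|\omega\|\le1/2$, because $\sqrt t/(1+t)\le1/2$.

### 5.1 Feature maps of low rank

A second application of Theorem 4 gives a bound which is better for weak regularization.

**Proposition 1.** *Let $w=\omega$, and suppose every $D\in\mathcal D$ has rank at most $d$ and trace at most $\tau$, where $\tau>0$. Then $\mathbb E\Delta\le60\Lambda\sqrt{\tau\kappa_d/n}$.*

*Proof.* Fix the data and put $b_l=\|\hat C_l\|_{(d)}$ and $d'=\min\{d,nm\}$. Let $\mathcal M$ be the space of linear maps $\mathbb R^{d'}\to H_0$ with the Frobenius inner product. Write $D_0=TT^*$ with $T\in\mathcal M$ and $\|T\|_2^2\le\tau$. On $\mathbb R^r=\mathbb R^m\oplus\mathbb R^{d'}$ put
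$$B_l=\begin{pmatrix}0&X_lT\\T^*X_l^*&0\end{pmatrix},\qquad y_l=(\bar{\mathbf y}^l,0),\qquad\phi(t)=(1+t^2)^{-2}.$$
The matrix $B_l^2$ is block diagonal with first block $X_lDX_l^*$. So $\hat\ell_{\omega_D}(\mathbf x^l,\mathbf y^l)=\langle y_l,\phi(B_l)y_l\rangle$.

Split the singular value decomposition as $X_l=X_l'+X_l''$, where $X_l'$ carries the $d$ largest singular values. Then $\|X_l'\|_2^2=b_l$ and $d\|X_l''\|_\infty^2\le b_l$. Define linear maps $\alpha:\mathbb R^{d'}\otimes\mathcal M\to\mathbb R^m$ and $\beta:\mathbb R^m\otimes\mathcal M\to\mathbb R^{d'}$ by
$$\alpha(z'\otimes U)=X_l''Uz',\qquad\beta(z\otimes U)=U^*X_l'^*z.$$
Summing over standard basis vectors and matrix units shows $\alpha\alpha^*=d'X_l''X_l''^*$ and $\beta\beta^*=\|X_l'\|_2^2I$. Hence the map
$$\Omega_l:\mathbb R^r\otimes\mathcal M\to\mathbb R^r,\qquad\Omega_l\big((z,z')\otimes U\big)=\big(\alpha(z'\otimes U),\beta(z\otimes U)\big)$$
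has norm $\max\{\|\alpha\|_\infty,\|\beta\|_\infty\}\le\sqrt{b_l}$.

Let $\mathcal K=\mathbb R\oplus\mathcal M\oplus\mathbb R$, which has dimension at most $(4nm)^2$. Define
$$S_l=2\sqrt\tau\begin{pmatrix}0&\Omega_l&0\\\Omega_l^*&0&0\\0&0&0\end{pmatrix},\qquad\psi=\Big(\frac1{\sqrt2},\frac{T}{\sqrt{2\tau}},t\Big),$$
with $t$ chosen to make $\|\psi\|=1$. For $\zeta=(z,z')$,
$$\langle\zeta,W_\psi^*S_lW_\psi\zeta\rangle=2\langle\zeta,\Omega_l(\zeta\otimes T)\rangle=2\langle z,X_lTz'\rangle=\langle\zeta,B_l\zeta\rangle.$$
Thus $B_l=W_\psi^*S_lW_\psi$, and $\|S_l\|_\infty\le2\sqrt{\tau b_l}$. Theorem 4 and Lemma 1 (iii) give
$$\mathcal R\le40\sqrt2\,\Lambda\sqrt{\frac\tau n\cdot\frac1n\sum_lb_l}.$$
Take the expectation and use Jensen's inequality. ∎

### 5.2 The future task

The next estimate is a routine leave-one-out computation of the kind used in [21]. We include it because the within-task term of [14] is too large in the sphere example of the introduction.

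**Lemma 4.** $R(\omega_D)-\mathbb E\hat R(\omega_D)\le\frac1m\mathbb E\big[9\langle x,Dx\rangle+\langle x,Dx\rangle^2\big]$, *where $x$ is an input of a random task.*

*Proof.* It suffices to treat a fixed task. Draw $m+1$ examples, put $z_i=D^{1/2}x_i$, and write $(z,y)$ for the last pair. Let $F(u)=\frac1m\sum_{i\le m}(\langle u,z_i\rangle-y_i)^2$. Let $w$ minimize $F(u)+\|u\|^2$, and let $w'$ minimize $F(u)+\|u\|^2+\frac1m(\langle u,z\rangle-y)^2$. Put $r=\langle w,z\rangle-y$ and $r'=\langle w',z\rangle-y$.

The vector $w'$ is symmetric in the $m+1$ examples, so $\mathbb Er'^2=\mathbb EF(w')$. Symmetry and comparison with $u=0$ also give $\mathbb Er'^2\le1$. The quantity to be bounded is
$$\mathbb Er^2-\mathbb EF(w)=\mathbb E(r^2-r'^2)+\mathbb E\big(F(w')-F(w)\big).$$

Put $A=I+\frac1m\sum_{i\le m}Q_{z_i}$ and $h=\langle z,A^{-1}z\rangle/m\le\|z\|^2/m$. The normal equations give $w'-w=-r'A^{-1}z/m$, and hence $r=(1+h)r'$. From $\|w\|\le1/2$ we get $r^2\le2+\|z\|^2/2$. Therefore
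$$r^2-r'^2\le2hr^2\le(4\|z\|^2+\|z\|^4)/m.$$

Since $\nabla F(w)=-2w$,
$$F(w')-F(w)\le-2\langle w,w'-w\rangle+\langle w'-w,A(w'-w)\rangle\le\frac2m|r'|\,\|w\|\,\|z\|+\frac{r'^2h}m.$$
The vector $w=A^{-1}\frac1m\sum_{i\le m}y_iz_i$ is independent of $z$ and satisfies $\mathbb E\|w\|^2\le\mathbb E\|z\|^2$. By the Cauchy-Schwarz inequality, $\mathbb E|r'|\|w\|\|z\|\le\mathbb E\|z\|^2$. Finally,
$$r'^2h=\frac{r^2h}{(1+h)^2}\le2h+\frac{\|z\|^2}8\le3\|z\|^2.$$
Adding the estimates proves the lemma. ∎

*Proof of Theorem 1.* Take $\mathcal D=\{P/\lambda:P\in\mathcal P_d\}$ and $\tau=d/\lambda$. Proposition 1 gives $\mathbb E\Delta\le60\Lambda\sqrt{d\kappa_d/(\lambda n)}$.

Since $\operatorname{tr}(P\hat\Sigma)\le\|\hat\Sigma\|_{(d)}$, Lemma 3 applies with $\mathcal A=\{\tau\}$ and $v^2=d\|\hat\Sigma\|_{(d)}/\lambda^2$. With Jensen's inequality it gives $\mathbb E\Delta\le35\Lambda\sqrt{d\,s_d/(\lambda^2n)}$. Now combine (3), Lemma 4 and Theorem 3. ∎

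## 6 Lower bounds

Let $H$ be infinite dimensional with orthonormal basis $(e_j)$. We use twice that any $k$ binomial variables $N_j$ of mean $a$ satisfy
$$\mathbb E\max_jN_j\le\ln\sum_j\mathbb Ee^{N_j}\le\ln k+2a.\tag{12}$$

### 6.1 The inter-task terms are attained

**Proposition 2.** *Let $w=\omega$ and $\mathcal D=\{P/\lambda:P\in\mathcal P_d\}$. Let $m\ge1$, $b\in(0,1]$ and $n\ge k\ge2d\lceil b/\lambda\rceil$. There is an environment with $R(\omega_D)=\mathbb E\hat R(\omega_D)$ for all $D$, and*
$$\kappa_d=b,\qquad\mathbb E\|\hat\Sigma\|_\infty\le(2+\ln k)\frac{b^2}k,\qquad\mathbb E\Delta\ge\frac{db}{4\lambda\sqrt{nk}}.$$

*Proof.* Draw $j$ uniformly from $\{1,\dots,k\}$ and let the task be the point mass at $(\sqrt b\,e_j,1)$. The training and test losses both equal $(1+b\langle e_j,De_j\rangle)^{-2}$, and $\kappa_d=b$. If task $j$ occurs $N_j$ times, then $\hat\Sigma=b^2\sum_j(N_j/n)Q_{e_j}$. So (12) gives the bound on $\hat\Sigma$.

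Put $J=\lceil b/\lambda\rceil$. From each pair $\{2i-1,2i\}$ with $i\le dJ$, select the index with the larger count. Divide the selected indices into $d$ groups of size $J$, and let $P$ project onto the span of the $d$ group sums of basis vectors. Then $\langle e_j,Pe_j\rangle$ is $1/J$ for selected $j$ and zero otherwise.

The loss is thus $1-\gamma$ on the selected tasks and $1$ on the others, where $\gamma=1-(1+t)^{-2}$ and $t=b/(\lambda J)\le1$. By concavity $\gamma\ge3t/4$. With $Y=N_1-N_2$,
$$\mathbb E\Delta\ge\gamma\,dJ\Big(\frac{\mathbb E\max\{N_1,N_2\}}n-\frac1k\Big)\ge\frac{3db}{8\lambda n}\,\mathbb E|Y|.$$
Here $\mathbb EY^2=2n/k\ge1$ and $\mathbb EY^4\le\mathbb EY^2+3(\mathbb EY^2)^2\le4(\mathbb EY^2)^2$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt{n/(2k)}$. Finally $3/(8\sqrt2)>1/4$. ∎

This has three consequences.

- For every admissible $k$, the bound $s_d\le d\,\mathbb E\|\hat\Sigma\|_\infty$ gives $\mathbb E\Delta\ge\frac14(2+\ln k)^{-1/2}\sqrt{d\,s_d/(\lambda^2n)}$. This is the second entry of the minimum in Theorem 1.
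- For $\lambda\le b$ and the smallest admissible $k$ we get $\mathbb E\Delta\ge\frac18\sqrt{d\kappa_d/(\lambda n)}$. This is the first entry.
- For $\lambda\ge b$ and $k=2d$ we have $\|\mathcal D\|_q\,\mathbb E\|\hat\Sigma^{1/2}\|_p\le(2db/\lambda)\sqrt{(2+\ln k)/k}$. So Theorem 2 (ii) is attained up to logarithms for every pair $p,q$.

### 6.2 Kernel stability alone is not enough

The next construction adapts an example of Feldman [11] from stochastic convex optimization.

**Proposition 3.** *Let $m=200n$ and let $\ell$ be the square loss. There are a 1-bounded algorithm with kernel stability 1, a class $\mathcal D$ and an environment such that*
$$\|\mathcal D\|_1\,\mathbb E\|\hat\Sigma^{1/2}\|_\infty\le2+\ln(nm)\qquad\text{and}\qquad\Pr\{\Delta\ge1/11\}\ge4/5.$$

By Theorem 3, $\mathbb E\Delta$ then stays bounded away from zero as $n\to\infty$, while the right side of Theorem 2 (ii) with $q=1$ tends to zero.

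*Proof.* By random choice and Hoeffding's inequality there is a set $\mathcal U\subset\{-1,1\}^m$ of $4^n$ vectors with $|\langle u,v\rangle|\le m/4$ for $u\ne v$, because $16^ne^{-m/32}<1$. Identify $\mathbb R^m$ with the span of $e_1,\dots,e_m$ and put $\mathcal D=\{Q_u:u\in\mathcal U\}$. Then $\|\mathcal D\|_1=m$.

*The environment.* Choose distinct numbers $\chi(i,V)\in[0,1/20]$ for $i\le m$ and $V\subseteq\mathcal U$. A task is given by a uniformly random subset $V$. Its examples are $(e_i,\chi(i,V))$ with $i$ uniform. Since $\|\hat\Sigma^{1/2}\|_\infty\le\max_l\|\hat C_l\|_\infty$, the first claim follows from (12).

*The algorithm.* Consider an arbitrary sample. If its labels have the form $y_j=\chi(i_j,V)$ with a common nonempty $V$, put
$$z_v=\frac1m\sum_jv_{i_j}x_j,\qquad a=\max_{v\in V}\|z_v\|,\qquad f=\min\{1/5,(a^2-1/4)_+\}.$$
For all other labels put $f=0$. If $f=0$, the algorithm returns $0$.

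If $f>0$, let $w_0=z_v/a$ for a maximizing $v$. Then $\|X_{\mathbf x}w_0\|\ge\langle w_0,z_v\rangle=a>1/2$. So the training loss of $w_0$ is at least
$$(1/2-1/20)^2=1/400+1/5\ge\|\bar{\mathbf y}\|^2+f.$$
By continuity some $tw_0$ with $t\in[0,1]$ has training loss exactly $\|\bar{\mathbf y}\|^2+f$, and the algorithm returns this vector.

In all cases $\hat\ell_w=\|\bar{\mathbf y}\|^2+f$, so $w$ is 1-bounded. For fixed labels, $a^2$ is the maximum of the quadratic form of $X_{\mathbf x}X_{\mathbf x}^*$ over a fixed set of unit vectors. So $w$ has kernel stability 1.

*The deviation.* After preprocessing with $Q_u^{1/2}$ we have $\|z_v\|=|\frac1m\sum_ju_{i_j}v_{i_j}|$. If $u\in V$, then $a=1$ and $f=1/5$. Hence $\mathbb E\hat R(w_{Q_u})\ge1/10$ for every $u$.

Except with probability $(1-2^{-n})^{4^n}\le e^{-2}$, some $u$ belongs to none of the $n$ observed sets $V$. By Hoeffding's inequality, except with probability $n16^ne^{-m/32}<0.04$, we have $|\frac1m\sum_ju_{i_j}v_{i_j}|\le1/2$ for all $u\ne v$ in all $n$ samples. When both events occur, that $u$ has $f=0$ on every sample, so $\hat R(w_{Q_u})\le1/400$. Then $\Delta\ge1/10-1/400>1/11$. ∎

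## 7 Related work

### 7.1 Bounds for learning to learn

The model is due to Baxter [4], whose covering number bounds for linear features depend on the input dimension. The hypotheses of Theorem 2, the decomposition (3) and the within-task term of Theorem 2 are Maurer's [14]. Part (i) adds only a matrix moment inequality to his proof. Matrix concentration was used in a similar spirit for multi-task learning in [15], where the tasks are fixed in advance.

Maurer, Pontil and Romera-Paredes [16] treat general representations and Lipschitz losses. For $d$-dimensional subspaces and weights of norm at most $B$, their inter-task term is $\sqrt{2\pi}\,Bd\sqrt{\operatorname{tr}\bar C/n}$. Their base algorithm is constrained rather than regularized, and the table in the introduction uses the correspondence $B=\lambda^{-1/2}$. For unit-norm inputs, the inter-task term of Theorem 1 is at most $\sqrt{\kappa_1}$ times the smaller of this term and (1), up to constants and logarithms. The deterministic tasks by which [16] explain the absence of $m$ have $\kappa_1=1$ for such inputs.

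Denevi et al. [8] study ridge regression with $\|\mathcal D\|_1\le1/\lambda$. They obtain inter-task terms of order $1/(\lambda\sqrt n)$ for both batch and incremental methods. Theorem 2 (ii) multiplies the batch term by $\mathbb E\|\hat\Sigma\|_\infty^{1/2}$, up to constants and logarithms. Spectral norms of within-task covariances appear earlier in the online analysis of [9]. Those guarantees concern the output of a particular convex online procedure. Ours hold for all feature maps simultaneously, and so for any method of selecting one.

### 7.2 Shared subspaces under model assumptions

Rates in the total number $nm$ of examples are known when the outputs follow a correctly specified model and the inputs are finite dimensional and satisfy distributional assumptions [10, 19, 6]. Theorems 1 and 2 need no such model.

Under those assumptions the dependence on $d$ can be better than in our sphere example. We do not know whether $\kappa_d$ can be replaced by $\kappa_1$ in Theorem 1. The two coincide in Proposition 2, so our lower bound does not decide this. Nor do we claim that the logarithmic factors are optimal.

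### 7.3 Origins of the method

Several ingredients of sections 4.2 and 4.3 come from elsewhere.

- The operator $F_l$ is a weighted version of the swap operator with which Lloyd, Mohseni and Rebentrost [13] evaluate functions of a density matrix from copies of it.
- Aaronson [1] bounded the sample complexity of linear functionals of density matrices.
- Passing to tensor powers to make a nonlinear problem linear is familiar from work on locally decodable codes [12, 5].
- Inequality (8) is the usual mean-field estimate for product states. It plays the role of Maurey's sampling argument, and Step 3 is a form of chaining.

To our knowledge, their combination in Theorem 4 and the resulting transfer bounds are new.

## Appendix: Glossary of notation

| Notation | Meaning | Section |
|---|---|---|
| $n$, $m$ | number of tasks, examples per task | 1 |
| $\Lambda$ | $\ln^{3/2}(4nm)$ | 1 |
| $\hat\Sigma$ | mean of the $\hat C_l$, each weighted by its largest eigenvalue | 1 |
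| $\kappa_d$, $s_d$ | expected sum of the $d$ largest eigenvalues of $\hat C_1$, of $\hat\Sigma$ | 1 |
| $X_l$, $\bar{\mathbf y}^l$ | normalized sampling operator and labels of task $l$ | 2.1, 2.3 |
| $C_\mu$, $C$ | task covariance, total covariance | 2.1, 2.3 |
| $\hat C_l$, $\bar C$ | sample covariance of task $l$, mean of these | 2.3 |
| $L$, $L'$ | kernel stability, constant in Theorem 2 (ii) | 2.2, 2.4 |
| $R$, $\hat R$, $\Delta$ | transfer risk, average training loss, inter-task deviation | 2.3 |
| $[\phi]_r$ | least constant in (4) | 3.1 |
| $\mathcal R$ | empirical Rademacher average | 3.2 |
| $H_0$, $D_0$ | span of the observed inputs, compression of $D$ to it | 4 |
| $\omega$ | ridge regression with parameter 1 | 5 |
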